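\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}

\newcommand{\se}{\mathrm{e}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\mPsi}{\mathsf{\Psi}}
\newcommand{\mOmega}{\mathsf{\Omega}}
\newcommand{\mD}{\mathsf{D}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vc}{\boldsymbol{c}}
\newcommand{\vd}{\boldsymbol{d}}
\newcommand{\vy}{\boldsymbol{y}}

\title{A Short Proof of a Corrected Convergence Theorem\\ for the Fourier Frame Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gelb and Song analyze the non-uniform fast Fourier transform by comparing it with a windowed Fourier frame approximation, for which they state the convergence rate $n^{-p-1/2}$ under jittered sampling. We show that their statement needs two corrections: the two truncation indices must be exchanged, and the window must itself be approximable by trigonometric polynomials at the claimed rate. We then give a short, self-contained proof of the corrected theorem. When the maximal jitter is less than $1/4$, it applies to every oversampling ratio greater than one and uses no localization theory, no estimate of the discarded samples, and no appeal to Kadec's theorem. In the random model of Gelb and Song this is the only range in which their frame assumption holds with positive probability. One further estimate covers every jittered frame, with a ratio that depends on its lower frame bound.
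\end{abstract}

\section{Introduction}\label{sec:intro}

Magnetic resonance scanners and radar systems measure the Fourier transform of an object at frequencies that need not be equally spaced. Images are commonly formed from such data by convolutional gridding, also known as the non-uniform fast Fourier transform. Gelb and Song \cite{GS} observed that the output of this algorithm is an expansion in the functions $\se^{2\pi ilx}/w(x)$, where $w$ is the gridding window, and compared it with a frame approximation in the same functions. Their analysis rests on \cite[Theorem 2.3]{GS}, which gives the convergence rate of the frame approximation for jittered frequencies. The aim of this paper is to prove that result by elementary means.

The original proof invokes the method of admissible frames \cite[Theorem 5.1]{SG}. It begins with a lower frame bound for the infinite sampling sequence, which for small jitter is supplied by Kadec's $1/4$ theorem \cite{Kadec,Young}. Off-diagonal decay estimates then show that discarding the distant samples does not exhaust this bound. Lastly, the approximation error is estimated through the theorem that the dual of a localized frame is localized. The most economical treatment we know of is generalized sampling \cite[Theorems 3.3 and 4.8]{AGH}, which isolates the least squares step. It too takes the frame bound as an input and subtracts from it a tail that has to be estimated.

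We keep the least squares step and replace the rest. For maximal jitter below $1/4$, we move the unobserved frequencies to the integers, where they contribute nothing, and expand in the Fourier basis {\em shifted by one quarter}. Up to row factors, the sampling matrix is then a skew-symmetric matrix plus a diagonally dominant one, and its lower bound can be read from the series for the cotangent. The window is handled by replacing $1/w$ with one fixed trigonometric polynomial, and the rate follows by multiplying two Fourier partial sums. Since no tail is subtracted, any oversampling ratio greater than one will do. This is needed to reach the ratio printed in \cite{GS}, which, unlike that of \cite{SG}, does not involve the lower frame bound of the samples.

Several of these ideas have precedents. Completing a finite set of frequencies by integers is used by Bailey \cite[Lemmas 3.4 and 3.6]{Bailey}. Ramos and Sousa \cite[Section 3.1]{RS} compare the unshifted sampling matrix with the discrete Hilbert transform in norm, and reach jitter $0.239$. The cotangent series also occurs in Kadec's argument and in its discrete analogue \cite{YT}, both of which expand $1-\se^{i\delta x}$ into three parts and estimate each. We have not seen the combination of the quarter shift with skew-symmetry elsewhere. Our upper bound is the Taylor series argument of Duffin and Eachus \cite{DE}.

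We stress that the theorem is false exactly as printed in \cite{GS}, and that we prove it with two necessary corrections. Section \ref{sec:main} describes them, gives the proof, and applies it to convolutional gridding. Section \ref{sec:examples}, on which the proof does not depend, contains the counterexamples and determines when random jitter yields a frame. Section \ref{sec:conclusion} summarizes the results and their limits.

\section{The Finite Frame Approximation and Convolutional Gridding}\label{sec:main}

\subsection{The Fourier Frame Approximation}

Write $e_\lambda(x)=\se^{2\pi i\lambda x}$ and $\hat u(\lambda)=\int_0^1u(x)\se^{-2\pi i\lambda x}dx$ for $u\in L^2[0,1]$. In particular,
\begin{equation}\label{eq:exp}
\widehat{e_\mu}(\lambda)=\frac{1-\se^{-2\pi i(\lambda-\mu)}}{2\pi i(\lambda-\mu)},\qquad \lambda\ne\mu .
\end{equation}
The symbol $\|\cdot\|$ stands for the $L^2[0,1]$, $\ell^2$, or spectral norm. Let $\cT_k=\operatorname{span}\{e_l:l\in\bZ,\ |l|\le k\}$, let $P_k$ be the orthogonal projection onto $\cT_k$, and put $E_k(u)=\|u-P_ku\|$.

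Throughout, the frequencies are real and {\em jittered}:
\[
\lambda_j=j+\delta_j,\qquad |\delta_j|\le\theta<\tfrac12,\qquad j\in\bZ .
\]
In \cite{GS} the $\delta_j$ are independent and uniform on $[-\theta,\theta]$. It is also a standing assumption there \cite[Section 2.2]{GS} that $\{e_{\lambda_j}\}$ is a {\em frame}, meaning that for some $A,B>0$,
\begin{equation}\label{eq:frame}
A\|u\|^2\le\sum_{j\in\bZ}|\hat u(\lambda_j)|^2\le B\|u\|^2,\qquad u\in L^2[0,1].
\end{equation}

The window $w$ is continuous and $1$-periodic, with $0<\alpha_L\le w\le\alpha_U$. Set $\psi_l=e_l/w$ and $\cV_m=\{q/w:q\in\cT_m\}$. From the data $F_nf:=(\hat f(\lambda_j))_{|j|\le n}$, the frame approximation is defined by\footnote{The entries of $\mPsi$ are written in \cite{GS} as $\langle e_{\lambda_j},\psi_l\rangle$. We order the inner product so that $\mPsi\vd$ is the data vector of $\sum d_l\psi_l$. This gives the intended least squares method; see \cite[Proposition 5.2]{SG}.}
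\[
A_{frm}(f)=\sum_{|l|\le m}d_l\psi_l,\qquad \vd=\mPsi^\dagger F_nf,\qquad
\mPsi=\bigl[\widehat{\psi_l}(\lambda_j)\bigr]_{|j|\le n,\,|l|\le m},
\]
where $\mPsi^\dagger$ is the Moore--Penrose inverse. Thus $F_nA_{frm}(f)=\mPsi\mPsi^\dagger F_nf$ is the orthogonal projection of $F_nf$ onto $F_n\cV_m$.

Let $p$ be a positive integer and suppose that
\begin{equation}\label{eq:decay}
|\hat f(l)|\le c_0(1+|l|)^{-p-1},\qquad l\in\bZ .
\end{equation}
Theorem 2.3 of \cite{GS} asserts that $\|f-A_{frm}(f)\|=O(n^{-p-1/2})$ if $w\in C^p(\mathbb{R})$ and $m=(1+2c_1^2\alpha_U^4)n$, where $c_1>0$ is a constant with $|\widehat{\psi_l}(\lambda_j)|\le c_1(1+|j-l|)^{-1}$. Two changes are required.
\begin{enumerate}
\item The relation must read $n=(1+2c_1^2\alpha_U^4)m$, up to rounding. The samples outnumber the unknowns both in \cite{SG} and in the discussion preceding the theorem in \cite{GS}. For $m>n$ the assertion fails (Example \ref{ex:indices}).
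\item The proof in \cite{GS} takes $C^p$ smoothness to imply Fourier coefficients of size $O(|l|^{-p-1})$. For $w$ this would give
\begin{equation}\label{eq:window}
E_k(w)=O(k^{-p-1/2}).
\end{equation}
A $C^p$ window need not satisfy \eqref{eq:window} (Example \ref{ex:window}), and we shall see that \eqref{eq:window} is exactly what the conclusion requires.
\end{enumerate}

\subsection{Two Sampling Inequalities}

We first bound the samples from above.

\begin{prop}\label{prop:upper}
For $u\in L^2[0,1]$ let $M_j(u)=\sup_{|t|\le1/2}|\hat u(j+t)|$. Then $\|(M_j(u))_{j\in\bZ}\|\le\se^\pi\|u\|$. In particular, $\|F_nu\|\le\se^\pi\|u\|$.
\end{prop}

\begin{proof}
Expanding $\se^{-2\pi itx}$ in powers of $x$ gives $M_j(u)\le\sum_{k\ge0}\frac{\pi^k}{k!}|\widehat{x^ku}(j)|$. Take $\ell^2$ norms in $j$, and use Parseval's identity and $\|x^ku\|\le\|u\|$.
\end{proof}

The lower bound is the main step. It requires no oversampling.

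\begin{prop}\label{prop:lower}
If $\theta<\frac14$, then $\|F_nq\|\ge\sigma\|q\|$ for all $n$ and all $q\in\cT_n$, where $\sigma=\sin(\frac\pi4-\pi\theta)\cot(\frac\pi4+\pi\theta)>0$.
\end{prop}

\begin{proof}
The claim does not involve $\lambda_j$ for $|j|>n$, so we may take $\lambda_j=j$ for these $j$. The corresponding samples of $q$ vanish. It therefore suffices to prove that $\sum_{j\in\bZ}|\hat u(\lambda_j)|^2\ge\sigma^2\|u\|^2$ for all $u\in L^2[0,1]$. By Proposition \ref{prop:upper} and density, we may assume that $u=\sum_la_le_{l-1/4}$ is a finite sum in the orthonormal basis $\{e_{l-1/4}\}_{l\in\bZ}$.

Put $t_j=\frac14+\delta_j$ and $t=\frac14+\theta$, so that $0<\frac14-\theta\le t_j\le t<\frac12$. By \eqref{eq:exp},
\begin{equation}\label{eq:y}
|\hat u(\lambda_j)|=\frac{\sin\pi t_j}{\pi}\,|y_j|,\qquad y_j:=\sum_l\frac{a_l}{j-l+t_j}.
\end{equation}
For an integer $k\ne0$, the function $b_k(s)=\frac1k-\frac1{k+s}$ is nonnegative and increasing on $[0,1)$, and
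\[
y_j=\frac{a_j}{t_j}+\sum_{l\ne j}\frac{a_l}{j-l}-\sum_{l\ne j}b_{j-l}(t_j)\,a_l .
\]
The middle term has a real skew-symmetric matrix and so contributes nothing to $\operatorname{Re}\langle\vy,\va\rangle$. The Cauchy--Schwarz inequality and the partial fraction series of the cotangent now give
\[
\operatorname{Re}\langle\vy,\va\rangle
\ge\frac{\|\va\|^2}{t}-\sum_{k\ne0}b_k(t)\sum_j|a_j||a_{j-k}|
\ge\Bigl(\frac1t-\sum_{k\ne0}b_k(t)\Bigr)\|\va\|^2
=\pi\cot(\pi t)\|\va\|^2 .
\]
Hence $\|\vy\|\ge\pi\cot(\pi t)\|u\|$, and the claim follows from \eqref{eq:y}.
\end{proof}

\subsection{Convergence of the Frame Approximation}

We can now prove the corrected theorem. It is deterministic, and so applies to each realization of the jitter that meets its hypotheses.

\begin{thm}\label{thm:main}
Let $w$ be continuous and $1$-periodic with $0<\alpha_L\le w\le\alpha_U$. Fix $\rho>1$ and let $m=\lfloor n/\rho\rfloor$. Suppose that either
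\begin{enumerate}
\item[\rm(i)] $\theta<\frac14$, or
\item[\rm(ii)] $\theta<\frac12$, the frame condition \eqref{eq:frame} holds, and $\rho>1+4/(\pi^2A)$.
\end{enumerate}
Then for every $f$ satisfying \eqref{eq:decay} there is a constant $c$ such that, for all $n\ge1$,
\begin{equation}\label{eq:main}
\|f-A_{frm}(f)\|\le c\bigl(n^{-p-1/2}+E_{\lfloor m/2\rfloor}(w)\bigr).
\end{equation}
Moreover, $\|f-A_{frm}(f)\|=O(n^{-p-1/2})$ for all such $f$ if and only if $w$ satisfies \eqref{eq:window}.
\end{thm}

\begin{proof}
We need only consider large $n$, since finitely many values can be absorbed into $c$. Assume (i). By Proposition \ref{prop:lower}, there is a $\sigma>0$ such that, for each fixed $K$ and all large $n$,
\begin{equation}\label{eq:poly}
\|F_nq\|\ge\sigma\|q\|,\qquad q\in\cT_{m+K}.
\end{equation}
By the Weierstrass theorem, we may fix $K$ and $v\in\cT_K$ with $\|1-wv\|_\infty\le\varepsilon:=\sigma/(2\sigma+2\se^\pi)$. If $h\in\cV_m$, then $wvh\in\cT_{m+K}$ and $\|h-wvh\|\le\varepsilon\|h\|$. Consequently
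\begin{equation}\label{eq:stable}
\|F_nh\|\ge\sigma(1-\varepsilon)\|h\|-\se^\pi\varepsilon\|h\|=\tfrac\sigma2\|h\|,\qquad h\in\cV_m .
\end{equation}
For $h\in\cV_m$, the vector $F_n(A_{frm}(f)-h)$ is an orthogonal projection of $F_n(f-h)$. Applying \eqref{eq:stable} to $A_{frm}(f)-h$, we obtain
\[
\|f-A_{frm}(f)\|\le\|f-h\|+\tfrac2\sigma\|F_n(f-h)\|\le\bigl(1+\tfrac{2\se^\pi}{\sigma}\bigr)\|f-h\| .
\]
Take $k=\lfloor m/2\rfloor$ and $h=(P_kw)(P_kf)/w\in\cV_m$. Since $w(f-h)=w(f-P_kf)+(w-P_kw)P_kf$,
\[
\alpha_L\|f-h\|\le\alpha_UE_k(f)+E_k(w)\sum_l|\hat f(l)| .
\]
By \eqref{eq:decay} the sum is finite and $E_k(f)=O(n^{-p-1/2})$. This proves \eqref{eq:main} and the sufficiency of \eqref{eq:window}. For necessity take $f=1$. Then $E_m(w)\le\alpha_U\|1-A_{frm}(1)\|$ because $wA_{frm}(1)\in\cT_m$, and $m$ runs through all positive integers as $n$ varies.

Under (ii), only \eqref{eq:poly} needs a different justification, and we use the tail estimate of \cite[Lemma 4.5]{SG} for the plain Fourier basis. Let $k=m+K<n$ and $q\in\cT_k$. By \eqref{eq:exp} and Cauchy--Schwarz,
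\[
\sum_{|j|>n}|\hat q(\lambda_j)|^2\le\sum_{|j|>n}\frac{(2k+1)\|q\|^2}{\pi^2(|j|-k-\frac12)^2}\le\frac{2(2k+1)}{\pi^2(n-k)}\|q\|^2 .
\]
For each fixed $K$ the last fraction tends to $4/(\pi^2(\rho-1))<A$. Thus \eqref{eq:frame} yields \eqref{eq:poly} for any $\sigma>0$ with $\sigma^2<A-4/(\pi^2(\rho-1))$.
\end{proof}

\begin{rem}
Case (i) includes the ratio $\rho=1+2c_1^2\alpha_U^4$ of \cite{GS}, whatever the value of $c_1$. By Proposition \ref{prop:random} below, it covers their random model under their frame assumption, apart from an event of probability zero.

For an arbitrary jittered frame, the ratio that \cite[Theorem 5.1]{SG} provides, using the lower Riesz bound $\alpha_U^{-2}$ of $\{\psi_l\}$, is $1+2c_1^2\alpha_U^2/A$. This ratio satisfies (ii), since
\[
c_1\ge|\widehat{\psi_0}(\lambda_0)|\ge\int_0^1\frac{\cos(2\pi\delta_0(x-\frac12))}{w(x)}\,dx\ge\frac{2}{\pi\alpha_U}.
\]
\end{rem}

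\begin{rem}
If $w$ is merely $C^p$, then $E_k(w)\le(2\pi k)^{-p}E_k(w^{(p)})$, and \eqref{eq:main} gives the rate $o(n^{-p})$. The window $\se^{-a|x-1/2|}$ used in the experiments of \cite{GS} is not $C^1$, but its Fourier coefficients are $O(l^{-2})$, so it satisfies \eqref{eq:window} with $p=1$.
\end{rem}

\begin{rem}
The admissibility condition used in \cite[Proposition 2.2]{GS} says that $w^{-2}$ has Fourier coefficients $O(|l|^{-p-1})$. This implies \eqref{eq:window}, so no window to which that argument applies is lost.

To see this, put $z=1-\alpha_L^2w^{-2}$, so that $w=\alpha_L(1-z)^{-1/2}=\alpha_L\sum_{\nu\ge0}\gamma_\nu z^\nu$ with $0<\gamma_\nu\le1$. The Fourier series of $z$ converges uniformly. Hence there are $r\in(0,1)$ and an integer $k_0\ge1$ such that $\|z\|_\infty\le r$ and $\|P_kz\|_\infty\le r$ for $k\ge k_0$. For $1\le\nu\le k/k_0$, comparison with $(P_{\lfloor k/\nu\rfloor}z)^\nu\in\cT_k$ gives $E_k(z^\nu)\le\nu r^{\nu-1}E_{\lfloor k/\nu\rfloor}(z)$. For larger $\nu$ we use $E_k(z^\nu)\le r^\nu$. In both cases $E_k(z^\nu)\le C\nu r^\nu(\nu/k)^{p+1/2}$, and summation over $\nu$ gives \eqref{eq:window}.
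\end{rem}

\subsection{The Link to Convolutional Gridding}

Given a matrix $\mD$ of density compensation factors, the modified gridding approximation of \cite{GS} is
\[
\tilde A_{cg}(f)=\sum_{|l|\le m}(\vc)_l\psi_l,\qquad \vc=\mOmega\mD F_nf,\qquad \mOmega=[\hat w(l-\lambda_j)]_{|l|\le m,\,|j|\le n}.
\]
For completeness we include the comparison estimate \cite[Theorem 2.4]{GS}, with essentially its original proof. Inequality \eqref{eq:stable} bounds the inverse matrix that appears in it.

\begin{thm}\label{thm:link}
If $\mPsi^*\mPsi$ is invertible, then
\[
\|\tilde A_{cg}(f)-A_{frm}(f)\|\le\frac1{\alpha_L}\|(\mPsi^*\mPsi)^{-1}\|\,\|\mPsi^*\mPsi\mOmega\mD-\mPsi^*\|_F\,\|F_nf\|,
\]
where $\|\cdot\|_F$ is the Frobenius norm. Under the hypotheses of Theorem \ref{thm:main}, the inverse exists for all large $n$ and has norm at most $4\alpha_U^2/\sigma^2$, with $\sigma$ as in \eqref{eq:poly}.
\end{thm}

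\begin{proof}
The left side is at most $\|\vc-\vd\|/\alpha_L$, and the normal equations give $\mPsi^*\mPsi(\vc-\vd)=(\mPsi^*\mPsi\mOmega\mD-\mPsi^*)F_nf$. For the second assertion, \eqref{eq:stable} with $h=\sum a_l\psi_l$ gives $\|\mPsi\va\|\ge\sigma\|\va\|/(2\alpha_U)$.
\end{proof}

\section{Examples}\label{sec:examples}

We first show that neither correction can be omitted.

\begin{example}\label{ex:indices}
Let $m>n\ge1$ and $f=w=1$, so that the smoothness hypotheses hold for every $p$. We claim that for every jittered sequence,
\begin{equation}\label{eq:counter}
\|f-A_{frm}(f)\|\ge|\delta_0|(n+1)^{-6}.
\end{equation}
For $\theta>0$, the printed statement with $p=6$ therefore fails almost surely.

Define real numbers $a_l$ by the partial fraction decomposition
\[
\frac{\prod_{j=-n}^{n}(z-\lambda_j)}{\prod_{l=-n}^{n+1}(z-l)}=\sum_{l=-n}^{n+1}\frac{a_l}{z-l},
\]
and let $q=\sum a_le_l\in\cT_m$. Then $F_nq=0$. This follows from \eqref{eq:exp} at noninteger $\lambda_j$, while $\lambda_j=j$ forces $a_j=0$. The range of $\mPsi^\dagger$ is orthogonal to the kernel of $\mPsi$, so $A_{frm}(f)\perp q$ and $\|f-A_{frm}(f)\|\ge|a_0|/\|q\|$. Now
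\[
a_l=\beta_l\prod_{|j|\le n,\ j\ne l}\Bigl(1-\frac{\delta_j}{l-j}\Bigr),\qquad
\beta_l=\frac{\delta_l}{n+1-l}\quad(|l|\le n),\qquad \beta_{n+1}=1 .
\]
A factor with $|l-j|=k$ lies between $k/(k+1)$ and $(k+1)/k$. These bounds telescope to give $|a_0|\ge|\delta_0|(n+1)^{-3}$ and $|a_l|\le(n+1)^2$ for all $l$. Hence $\|q\|\le(n+1)^3$, which proves \eqref{eq:counter}. Since the $a_l$ are real, the example is unaffected if the entries of $\mPsi$ are conjugated.
\end{example}

\begin{example}\label{ex:window}
The window
\[
w(x)=3+\sum_{\nu\ge1}\nu^{-2}2^{-\nu p}\cos(2\pi2^\nu x)
\]
is positive and, by termwise differentiation, of class $C^p$. For $k=2^\nu-1$ we have $E_k(w)\ge\nu^{-2}2^{-\nu p}/\sqrt2$, so \eqref{eq:window} fails. By the proof of Theorem \ref{thm:main}, the rate $n^{-p-1/2}$ then fails for $f=1$, even after the indices are exchanged.
\end{example}

We next consider the frame assumption. The proofs of Propositions \ref{prop:upper} and \ref{prop:lower} show that it always holds for $\theta<\frac14$. For $\theta\ge\frac14$, a random sequence contains long copies of the classical critical configuration; see \cite{Levinson,Young} for that configuration and \cite{CL} for random perturbations in general. We claim no novelty for the resulting statement.

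\begin{prop}\label{prop:random}
If $\frac14\le\theta<\frac12$ and the $\delta_j$ are independent and uniform on $[-\theta,\theta]$, then almost surely $\{e_{\lambda_j}\}$ is not a frame for $L^2[0,1]$.
\end{prop}

\begin{proof}
We use the beta integral \cite[(5.12.6)]{DLMF}
\[
\int_0^1(\sin\pi x)^a\se^{-2\pi i\lambda x}dx=\frac{2^{-a}\se^{-\pi i\lambda}\,\Gamma(1+a)}{\Gamma(1+\frac a2+\lambda)\,\Gamma(1+\frac a2-\lambda)},\qquad a>-1 .
\]
For rational $s\in(\frac14,\frac12)$, the function $u(x)=\se^{\pi ix}(\sin\pi x)^{2s-1}$ is in $L^2[0,1]$. By the formula, $\hat u(j+s_j)=0$ for all $j$, where $s_j=s$ for $j\ge1$ and $s_j=-s$ for $j\le0$.

Put $\eta=2s-\frac12$ and fix $N$. Since $0<s-\eta<\theta$, the event that $|\delta_{k+j}-s_j|\le\eta$ for all $|j|\le N$ has a positive probability that does not depend on $k$. By independence of disjoint blocks it almost surely occurs for some $k$, and this holds for all of the countably many pairs $(s,N)$ at once.

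Suppose that \eqref{eq:frame} holds, and apply it to $e_ku$, whose samples are $\hat u(j+\delta_{k+j})$. Since $\hat u'=-2\pi i\,\widehat{xu}$, these have modulus at most $2\pi\eta M_j(xu)$ for $|j|\le N$. Proposition \ref{prop:upper} gives
\[
\sqrt A\,\|u\|\le2\pi\eta\,\se^\pi\|u\|+\Bigl(\sum_{|j|>N}M_j(u)^2\Bigr)^{1/2}.
\]
Letting $N\to\infty$ shows that $\sqrt A\le2\pi\eta\,\se^\pi$. Letting $s\downarrow\frac14$ then gives $A=0$, a contradiction.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For maximal jitter below $1/4$, the corrected convergence theorem reduces to the positivity of one quadratic form, followed by polynomial approximation and a projection argument. For every oversampling ratio greater than one, the rate $n^{-p-1/2}$ holds on the class \eqref{eq:decay} precisely when the window satisfies \eqref{eq:window}.

Two situations lie outside these results. For deterministic frames with jitter $1/4$ or more, we obtain the ratio supplied by \cite{SG}, but we make no claim for a ratio independent of the lower frame bound. We also do not treat sequences that are not frames. By Proposition \ref{prop:random} these almost surely include random jitter with $\theta=1/4$, the value used in the experiments of \cite{GS}, which thus falls outside the standing assumption of that paper as well.

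\end{document}
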